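# Clustering the Columns of a Table: Description Length Is Feature Similarity up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The redundancy, or total correlation, of a clustering of random variables is the code length lost by coding the clusters separately. We study it when the variables are the $n$ columns of an explicit table with $N$ rows. We construct in polynomial time one weighted hypergraph whose feature-similarity cost is within a factor $O(\log^2 N)$ of the redundancy of every clustering. The factor does not depend on the number of columns, clusters or symbols, and a factor $\Omega(\log N)$ is necessary. This gives polylogarithmic approximations for sparsest cuts of mutual information, and for balanced cuts with relaxed balance. For general submodular functions the best ratio for these problems is of order $\sqrt{n/\log n}$. We also show that recursive bisection approximates the least redundancy of a $k$-clustering of a table within $O(\log N)$ for every $k$, and that this bound on the algorithm is tight.

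---

To cluster random variables is to divide them into groups that depend on each other as little as possible. The variables may be sites on a chromosome, words in a corpus or recorded neurons. They usually arrive as the columns of a table whose rows are observations. Narasimhan and Bilmes [13] studied several criteria for this task. The feature-similarity criterion charges for features that different clusters share. The minimum description length (MDL) criterion charges each cluster its entropy. They treated these as separate examples of submodular functions, and obtained optimal 2-clusterings and 2-approximate $k$-clusterings for both.

Two needs are not met by submodularity alone. The first is a guarantee on the part of the code length that the clustering controls. The factor 2 applies to a total that includes the joint entropy of all the variables, so it says little when the best clusters are nearly independent. The second is balance, since an optimal 2-clustering may cut off a single variable. For general submodular functions, both requirements lead to problems with poor approximation ratios (Section 5.1).

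In this paper we show that the entropy function of a table is far from a general submodular function. For every table with $N\ge2$ rows and $n$ columns we prove the following.

1. The MDL criterion is a feature-similarity criterion, up to a factor $O(\log^2N)$ in the redundancy, for all clusterings at once. The features can be computed in polynomial time (Theorem 8). In particular, mutual information is a hypergraph cut function up to this factor.
2. Recursive bisection approximates the least redundancy within $O(\log N)$ for every $k$ (Corollary 13).
3. Sparsest cuts, balanced cuts with relaxed balance, and hierarchies of least width have randomized approximation algorithms with ratios polylogarithmic in $nN$ (Corollary 16).

The factor in the first result cannot be $o(\log N)$. We attain $O(\log N)$ when every column has entropy at least a positive constant. For general tables a gap of one logarithm remains.

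## 1 Background and Notation

Let $S$ be the set of $n$ columns, and let $X=(X_v)_{v\in S}$ be a uniformly random row, with law $P$. Rows may repeat, and the alphabets are arbitrary. Every outcome of positive probability has probability at least $1/N$. Entropies are in nats, and we write $\ell=2+\ln N$. Running times count arithmetic operations and logarithms at unit cost.

### 1.1 The Minimum Description Length Criterion

Write $H(A)$ for the entropy of $X_A$. The *redundancy* of a partition $\mathcal P=\{A_1,\dots,A_k\}$ of a set $B\subseteq S$ is

$$R(\mathcal P)=\sum_{i=1}^k H(A_i)-H(B).$$

The redundancy of $\{A,S\setminus A\}$ is the mutual information $f(A)=I(X_A;X_{S\setminus A})$.

**Problem 1 (MDL clustering).** *Given a table and a family of admissible partitions of $S$, find an admissible partition of least redundancy.*

We use three standard facts, which hold for any joint law.

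- **(R1)** $R(\mathcal P)=D(P\|Q)$, where $D$ is relative entropy and $Q$ is the product of the marginals of the clusters. No other law with independent clusters gives a smaller value.
- **(R2)** Redundancy does not increase when clusters are merged or when columns are deleted from them.
- **(R3)** $R(\mathcal P)=\sum_i I(X_{A_i};X_{A_1\cup\dots\cup A_{i-1}})\le\sum_i f(A_i)$.

### 1.2 The Feature-Similarity Criterion

A *feature* is a nonempty set $e\subseteq S$ with a weight $w_e\ge0$. Let $\gamma(A)$ be the total weight of the features that meet $A$, and let $\lambda_e(\mathcal P)$ be the number of clusters that meet $e$. The counterpart of redundancy is

$$J(\mathcal P)=\sum_i\gamma(A_i)-\gamma(S)=\sum_e w_e\big(\lambda_e(\mathcal P)-1\big).$$

We say that $A$ *splits* $e$ if $e$ meets both $A$ and its complement. The hypergraph cut function $\mathsf{cut}(A)$ is the total weight of the features that $A$ splits. Since $\lambda\le2(\lambda-1)$ for $\lambda\ge2$,

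$$\sum_i\mathsf{cut}(A_i)\le 2J(\mathcal P).\tag{1}$$

It would not be enough to approximate $H$ by $\gamma$. Redundancy is a difference of entropies, and it can be tiny or zero when those entropies are large.

### 1.3 Hellinger distance

Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This is a metric, it does not increase when the same map is applied to both laws, and $h^2(P,Q)\le D(P\|Q)$. With $\psi(u)=u\ln u-u+1\ge0$, we have $D(P\|Q)=\sum_xQ(x)\psi(P(x)/Q(x))$. The following converse is well known [3].

**Lemma 1.** *For $u\ge0$ we have $\psi(u)\le(2+\ln\max(u,1))(\sqrt u-1)^2$. Hence $D(P\|Q)\le\ell\, h^2(P,Q)$ whenever $P\le NQ$.*

*Proof.* Put $u=r^2$. For $r\ge1$, the right side minus the left is $3r^2-4r+1-(4r-2)\ln r$. This function and its derivative vanish at 1, and its second derivative is $6-4/r-2/r^2\ge0$.

For $0<r\le1$, put $s=1/r$. The difference is $r^2(3-4s+s^2+2\ln s)$. The bracket vanishes at $s=1$ and has derivative $2s+2/s-4\ge0$. The case $u=0$ is immediate. □

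## 2 Principal Partitions and Approximations

In this section $H$ is the entropy function of any finitely supported law on a set $U$ of columns, and $R$, $f$ refer to that law. We obtain features from the principal partitions of Narayanan [14]. They never overestimate the redundancy, and they estimate it well if no column has small entropy.

### 2.1 Construction of the features

For $t\ge0$ and nonempty $B\subseteq U$, let

$$H_t(B)=\min_{\mathcal D}\ \sum_{C\in\mathcal D}\big(H(C)-t\big),$$

where $\mathcal D$ ranges over the partitions of $B$. This is a concave, piecewise linear function of $t$, and $H_0(B)=H(B)$.

Call $t>0$ *regular* if it is not a breakpoint for any $B$. All but finitely many $t$ are regular. For regular $t$, every minimizer for $B$ has exactly $-\frac{d}{dt}H_t(B)$ parts.

Call a set *$t$-cohesive* if, for every $j$, each of its partitions into $j$ parts has redundancy at least $t(j-1)$. Every part of a minimizer is $t$-cohesive. The next lemma is known [14, 4], and we include the short proof.

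**Lemma 2.** *For regular $t$, each $B$ has a unique minimizer $\mathcal D_t(B)$. If $A\subseteq B$ and $t'\le t$ are regular, then every part of $\mathcal D_t(A)$ lies in a part of $\mathcal D_{t'}(B)$.*

*Proof.* Take a minimizer for $B$ and a $t$-cohesive set $C\subseteq B$. Let $C_1,\dots,C_j$ be the parts that meet $C$. By (R2),

$$R(\{C_1,\dots,C_j\})\ge R(\{C_1\cap C,\dots,C_j\cap C\})\ge t(j-1).$$

Merging these parts therefore gives another minimizer. All minimizers have equally many parts, so $j=1$.

Thus every $t$-cohesive subset of $B$ lies in one part of each minimizer. Any two minimizers then refine each other, which proves uniqueness. The second claim follows because a $t$-cohesive set is $t'$-cohesive. □

Write $\mathcal D_t=\mathcal D_t(U)$. These partitions become finer as $t$ grows, and they consist of singletons for large $t$. The *principal features* are the sets $C$ with $|C|\ge2$ that occur in them. The weight of $C$ is the length of the interval of $t$ on which $C\in\mathcal D_t$.

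There are fewer than $|U|$ principal features. The partitions and their breakpoints can be found with polynomially many evaluations of $H$ and arithmetic operations [14].

### 2.2 Using the features to bound the redundancy

Here $J$ and $\mathsf{cut}$ refer to the principal features.

**Lemma 3.** *$J(\mathcal P)\le R(\mathcal P)$ for every partition $\mathcal P=\{A_1,\dots,A_k\}$ of $U$.*

*Proof.* Let $\Phi(t)=\sum_iH_t(A_i)-H_t(U)$. Then $\Phi(0)=R(\mathcal P)$. For large $t$ all the minimizers consist of singletons, so $\Phi(t)=0$.

By Lemma 2, $|\mathcal D_t(A_i)|$ is at least the number of parts of $\mathcal D_t$ that meet $A_i$. For regular $t$ we get

$$-\Phi'(t)=\sum_i|\mathcal D_t(A_i)|-|\mathcal D_t|\ge\sum_{C\in\mathcal D_t}\big(\lambda_C(\mathcal P)-1\big).$$

Integrating over $t>0$ proves the claim. □

**Lemma 4.** *Suppose that $H(\{v\})\ge\eta>0$ for every $v\in U$. Then for every $A\subseteq U$,*

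$$f(A)\le\frac{2H(U)}{\eta}\,\mathsf{cut}(A).$$

*Proof.* If $\mathsf{cut}(A)\ge\eta/2$, this follows from $f(A)\le H(U)$. Otherwise choose a regular $t$ with $\mathsf{cut}(A)<t<\eta/2$.

If $A$ split a part of $\mathcal D_t$, it would split a part of $\mathcal D_{t'}$ for every regular $t'<t$, giving $\mathsf{cut}(A)\ge t$. So $A$ is a union of parts of $\mathcal D_t$, and $f(A)\le R(\mathcal D_t)$ by (R2).

Let $q=|\mathcal D_t|$. Every part has entropy at least $\eta$, and $\mathcal D_t$ is at least as good as $\{U\}$ in the definition of $H_t(U)$. Hence

$$q\eta-H(U)\le R(\mathcal D_t)\le t(q-1)\le q\eta/2.$$

It follows that $q\le2H(U)/\eta$ and $f(A)\le 2tH(U)/\eta$. Now let $t$ decrease to $\mathsf{cut}(A)$. □

Combining these lemmas with (R3) and (1) settles one class of tables.

**Corollary 5.** *If every column of a table with $N$ rows has entropy at least $\eta>0$, its principal features satisfy $J\le R\le(4\ln N/\eta)\,J$ on all partitions.*

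## 3 Folding

A sparse column can have entropy of order $(\ln N)/N$, and then Corollary 5 gives a factor of order $N$. We now replace the table by a mixture of laws in which every column is either constant or a fair bit.

Let $X$ and $Y$ be independent random rows. For each column, let $Z_v$ be the unordered pair $\{X_v,Y_v\}$. Thus $Z=(Z_v)_{v\in S}$ gives the two symbols in each column without saying which row holds which. Let $\mu_z$ be the law of $(X,Y)$ given $Z=z$. Such laws are called *foldings* in the theory of correlation inequalities [16].

Given $z$, each of $X_v$ and $Y_v$ determines the other, so $\mu_z$ can also be viewed as a law of $X$. Write $R_z$ and $f_z$ for its redundancy and mutual information. Let $U(z)$ be the set of columns whose two symbols differ.

Exchanging $X$ and $Y$ preserves $\mu_z$. Hence every column in $U(z)$ has entropy $\ln2$ under $\mu_z$. All other columns are constant. The joint entropy is at most $\ln N$, because $X$ is still a row of the table.

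The next two lemmas show that folding, on average, neither creates nor hides much dependence.

**Lemma 6.** *$\mathbb E\,R_Z(\mathcal P)\le2R(\mathcal P)$ for every partition $\mathcal P$ of $S$.*

*Proof.* Let $Q$ be the product of the marginals of the clusters. Let $\nu_z$ be the law of $(X,Y)$ given $Z=z$ when $(X,Y)$ has law $Q\otimes Q$.

The event $Z=z$ is an intersection of events, one for each cluster. So the clusters remain independent under $\nu_z$. By the chain rule and (R1),

$$2R(\mathcal P)=D(P\otimes P\,\|\,Q\otimes Q)\ge\mathbb E\,D(\mu_Z\|\nu_Z)\ge\mathbb E\,R_Z(\mathcal P).\qquad\square$$

**Lemma 7.** *$f(A)\le4\ell\;\mathbb E\,f_Z(A)$ for every $A\subseteq S$.*

*Proof.* Let $B=S\setminus A$, and let $\sigma$ exchange the two rows on $A$ only:

$$\sigma(x,y)=\big((y_A,x_B),(x_A,y_B)\big).$$

Let $\pi_z$ be the product of the marginals of $\mu_z$ on $(X_A,Y_A)$ and on $(X_B,Y_B)$. The first marginal is invariant under exchanging $X_A$ and $Y_A$, so $\sigma\pi_z=\pi_z$. The triangle inequality gives

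$$h^2(\mu_z,\sigma\mu_z)\le4h^2(\mu_z,\pi_z)\le4f_z(A).$$

The map $\sigma$ does not change $Z$. So $P\otimes P$ and $\sigma(P\otimes P)$ give $Z$ the same law, and

$$h^2\big(P\otimes P,\sigma(P\otimes P)\big)=\mathbb E\,h^2(\mu_Z,\sigma\mu_Z)\le4\,\mathbb E\,f_Z(A).$$

The first row of $\sigma(X,Y)$ has law $Q=P_A\otimes P_B$. Projecting onto the first row gives $h^2(P,Q)\le4\,\mathbb E f_Z(A)$.

Finally, $Q(x)\ge P(x)^2\ge P(x)/N$ for every $x$. By Lemma 1, $f(A)=D(P\|Q)\le\ell\,h^2(P,Q)$. □

> **Data:** A table with $N$ rows and column set $S$
> **Result:** Weighted features on $S$
> Group the $N^2$ ordered pairs of rows by their value $z$ of $Z$;
> **for** each such $z$ with $|U(z)|\ge2$ **do**
>   Compute the principal features of $\mu_z$ on $U(z)$;
>   Output them, with their weights multiplied by $\tfrac12\Pr[Z=z]$;
> **end**
>
> **Algorithm 1:** FoldedFeatures

**Theorem 8.** *For every table with $N\ge2$ rows and $n$ columns, Algorithm 1 returns at most $nN^2$ features in time polynomial in $n$ and $N$. For every partition $\mathcal P$ of the columns, they satisfy*

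$$J(\mathcal P)\ \le\ R(\mathcal P)\ \le\ 32\,(2+\ln N)\log_2N\cdot J(\mathcal P).$$

*Proof.* There are at most $N^2$ foldings, each listed explicitly and each giving fewer than $n$ features. This proves the bounds on size and time.

Let $J_z$ and $\mathsf{cut}_z$ belong to the principal features of $\mu_z$, so that $J=\frac12\mathbb EJ_Z$. Columns outside $U(z)$ affect neither $J_z$ nor $R_z$, and both vanish when $|U(z)|\le1$. Lemmas 3 and 6 give

$$J(\mathcal P)\le\tfrac12\,\mathbb E\,R_Z(\mathcal P)\le R(\mathcal P).$$

Lemma 4 with $\eta=\ln2$ gives $f_z(A)\le2\log_2N\cdot\mathsf{cut}_z(A)$. By Lemma 7,

$$f(A)\le8\ell\log_2N\cdot\mathbb E\,\mathsf{cut}_Z(A)=16\,\ell\log_2N\cdot\mathsf{cut}(A).$$

Sum this over the clusters and apply (R3) and (1). □

### 3.1 A converse and two lower bounds

The two criteria can also be compared in the other direction.

**Proposition 9.** *Suppose that $m$ features of unit weight form a connected hypergraph on $n\ge2$ columns. There is a table with $N=nm^2$ rows such that $(\ln N)J\le NR\le(2+\ln N)J$ on all partitions.*

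*Proof.* For each feature $e$, create a row with a symbol private to $e$ in the columns of $e$, and zeros elsewhere. Let the remaining rows be zero. With $g=\gamma(A)$,

$$NH(A)=g\ln N+(N-g)\ln\frac N{N-g}.$$

The last term lies between $g-g^2/N$ and $g$, and $g^2/N\le1/n$. Hence $|NR-(1+\ln N)J|\le1$. By connectivity, $J\ge1$ on every partition other than $\{S\}$. On $\{S\}$ both criteria vanish. □

A logarithmic loss is unavoidable, even when all columns are fair bits.

**Proposition 10.** *Let $N=2^r$ with $r\ge3$.*

1. *For some table with $N$ rows, $J\le R\le\alpha J$ on all partitions forces $\alpha\ge(r+1)/2$.*
2. *For some table with $N$ rows, $\mathsf{cut}\le f\le\alpha\,\mathsf{cut}$ on all sets forces $\alpha=\Omega(r/\log r)$.*

*Proof.* For the first part, take as rows the binary strings of length $r+1$ and even weight. Each column has $f(\{v\})=\ln2$, and the partition into singletons also has redundancy $\ln2$. Then (1) gives $(r+1)\ln2/\alpha\le2\ln2$.

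For the second part, index the rows by $\mathbb F_2^r$ and take as columns the $n=2^r-1$ nonzero linear forms. Put $j=\lfloor\log_2(r+1)\rfloor$ and $s=2^j-1$, so that $(r-1)/2<s\le r$.

Let $W$ consist of the nonzero forms of a uniformly random $j$-dimensional subspace. Let $W'$ be a uniformly random set of $s$ linearly independent forms. The complement of either set spans all the forms, so $f(W)=j\ln2$ and $f(W')=s\ln2$.

Fix a feature $e$ with $|e|\ge2$, and let $a=|e|s/n$. By a union bound, $W'$ splits $e$ with probability at most $\min(1,a)$.

A given form lies in $W$ with probability $s/n\le1/2$, and two given forms do so with probability at most $(s/n)^2$. By the second moment inequality, $W$ meets $e$ with probability at least $a/(1+a)$. The probability that $W$ contains $e$ is at most $(s/n)^2$, which is at most half the probability that it meets $e$. So $W$ splits $e$ with probability at least $\min(1,a)/4$. Therefore

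$$s\ln2\le\alpha\,\mathbb E\,\mathsf{cut}(W')\le4\alpha\,\mathbb E\,\mathsf{cut}(W)\le4\alpha j\ln2.\qquad\square$$

## 4 Recursive Bisection

When the only constraint is the number of clusters, we can save a logarithm and use the algorithm of [13] unchanged. It starts from $\{S\}$. At each of $k-1$ steps, it makes the split of a current cluster into two parts that has the least mutual information.

The analysis needs a converse of (R3). We begin with a weighted logarithmic Sobolev inequality for one variable.

**Lemma 11.** *Let $q$ be a positive probability vector with entropy $H(q)$, and put $\iota_s=\ln(1/q_s)$. For $\varphi\ge0$ and $c^2=\sum_sq_s\varphi_s^2$,*

$$\sum_sq_s\varphi_s^2\ln\frac{\varphi_s^2}{c^2}\le\sum_sq_s\big(10\iota_s+2H(q)\big)(\varphi_s-1)^2.$$

*Proof.* The left side is taken to be zero if $c=0$, so assume $c>0$. It equals $\sum_sq_sc^2\psi(\varphi_s^2/c^2)$. Since $\varphi_s^2/c^2\le1/q_s$, Lemma 1 bounds it by

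$$2\sum_sq_s(\varphi_s-c)^2+\sum_sq_s\iota_s(\varphi_s-c)^2.\tag{2}$$

Let $E=\sum_sq_s\iota_s(\varphi_s-1)^2$, and let $\bar\varphi\in[0,c]$ be the mean of $\varphi$. Then

$$\sum_sq_s(\varphi_s-c)^2=2c(c-\bar\varphi)\le2(c^2-\bar\varphi^2)=\sum_{s\ne s'}q_sq_{s'}(\varphi_s-\varphi_{s'})^2.$$

This is at most $4\sum_sq_s(1-q_s)(\varphi_s-1)^2\le4E$.

The second sum in (2) is at most $2E+2H(q)(c-1)^2$. Moreover $(c-1)^2\le\sum_sq_s(\varphi_s-1)^2$, by the triangle inequality in $L^2(q)$. Substituting these bounds in (2) proves the lemma. □

**Theorem 12.** *For every table with $N$ rows and every partition $\mathcal P=\{A_1,\dots,A_k\}$ of its columns,*

$$\sum_{i=1}^kf(A_i)\le52\,(2+\ln N)\,R(\mathcal P).$$

*Proof.* Write $R=R(\mathcal P)$. Let $Q=Q_1\otimes\dots\otimes Q_k$ be the product of the marginals of the clusters. Its entropy satisfies $H(Q)=\sum_iH(A_i)\le R+\ln N$. If $R\ge1$, the claim follows from $f(A_i)\le H(A_i)$. So assume $R<1$, in which case $H(Q)\le1+\ln N$.

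All sums below run over the support of $Q$. Put

$$L=P/Q,\qquad d(x)=\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,\qquad\iota(x)=\ln\frac1{Q(x)}.$$

Note that $\sum_xd(x)=h^2(P,Q)\le R$.

Let $L_i$ be the average of $L$ over the $i$th cluster, with the other clusters fixed. Then $f(A_i)=\mathbb E_Q[L\ln(L/L_i)]$. For each value of the other clusters, apply Lemma 11 with $q=Q_i$ and $\varphi=\sqrt L$. Averaging and summing over $i$ gives

$$\sum_if(A_i)\le10\sum_xd(x)\iota(x)+2H(Q)R.\tag{3}$$

To bound $\sum_xd(x)\iota(x)$, let $\tau=\ln(4N)$. If $\iota(x)>\tau$, then either $P(x)=0$ or $P(x)\ge1/N>4Q(x)$. In both cases $d(x)\ge Q(x)$, and so

$$Q(\iota>\tau)\le R.\tag{4}$$

We divide the points into three classes.

1. The points with $\iota(x)\le\tau$ contribute at most $\tau R$.

2. The points with $\iota(x)>\tau$ and $P(x)=0$ contribute at most $\mathbb E_Q[\iota\,\mathbf 1_{\iota>\tau}]$. Under $Q$, the variable $\iota$ is a sum of $k$ independent terms, each in $[0,\ln N]$. Condition on the first index at which the partial sum exceeds $\tau$. That partial sum is at most $\tau+\ln N$. The later terms are independent of this conditioning, and their total mean is at most $H(Q)$. By (4), the contribution is at most $(\tau+\ln N+H(Q))R$.

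3. The remaining points satisfy $L>4$, $P/4\le d\le P$ and $\iota\le\ln N+\ln L$. At such a point,
$$d\ln L\le P\ln L\le Q\psi(L)+P\le Q\psi(L)+4d.$$
Since $\sum_xQ\psi(L)=R$, these points contribute at most $(\ln N+5)R$.

The total is at most $(5\ln N+9)R$. By (3), $\sum_if(A_i)\le(52\ln N+92)R$. □

**Corollary 13.** *On a table with $N$ rows, for every $k\le n$, recursive bisection returns a $k$-clustering whose redundancy is within a factor $52(2+\ln N)$ of the least possible.*

*Proof.* We use the comparison of [17, 13]. Number the optimal clusters so that $f(A_1)\le\dots\le f(A_k)$. Before step $j<k$, the algorithm has $j$ clusters. One of them meets two of the $j+1$ nonempty sets $A_1,\dots,A_j$ and $A_{j+1}\cup\dots\cup A_k$. It is therefore split by some $A_i$ with $i\le j$.

By (R2), step $j$ costs at most $f(A_i)\le f(A_j)$. The costs of the steps add up to the final redundancy, so Theorem 12 finishes the proof. □

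**Proposition 14.** *For every $k\ge2$, there is a table with $N=8^{k-1}$ rows on which recursive bisection has ratio at least $(\log_2N)/6$.*

*Proof.* For $i<k$, let $b_i\in\{0,1\}$ and $a_i\in\mathbb Z_4$ be independent and uniform. Take each of them as a column, and add one column holding $(b_1,\dots,b_{k-1},\sum_ia_i)$.

A split pays $\ln2$ for each $b_i$ that it separates from this last column. It pays a further $\ln4$ if it separates any of the $a_i$ from that column. The algorithm therefore removes the $b_i$ one at a time, at total cost $(k-1)\ln2$. Making all the $a_i$ singletons instead has redundancy $\ln4$. □

## 5 An Application: Balanced Clusterings

Theorem 8 holds for all partitions at once. So for any admissible family, a $\beta$-approximation for $J$ yields an $O(\beta\log^2N)$-approximation for Problem 1.

We apply this to the following known result [11, 5]. Given a hypergraph with $n$ vertices and nonnegative weights, a randomized polynomial-time algorithm minimizes $\mathsf{cut}(A)/\min(|A|,n-|A|)$ within a factor $\beta=O(\sqrt{\log n})$, with high probability.

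For $G\subseteq S$, let $\mathsf{cut}_G$ be the cut function of the features $e\cap G$. Call $A\subseteq G$ *$b$-balanced* if $A$ and $G\setminus A$ both have at least $b|G|$ elements. The next lemma is the usual peeling argument.

**Lemma 15.** *Suppose that some $\frac13$-balanced $A\subseteq G$ has $\mathsf{cut}_G(A)\le c$. Then in randomized polynomial time we can find a $\frac14$-balanced $B\subseteq G$ with $\mathsf{cut}_G(B)\le12\beta c$.*

*Proof.* Start with $B=\emptyset$. While $|B|<|G|/4$, find an approximate sparsest cut of $G'=G\setminus B$ and move its smaller side to $B$. At the end, $|B|\ge|G|/4$ and $|G\setminus B|\ge3|G|/8$.

In each round, $A$ divides $G'$ into two sets of at least $|G|/12$ elements. So the moved set $C$ satisfies $\mathsf{cut}_{G'}(C)\le12\beta c|C|/|G|$. Every feature counted in $\mathsf{cut}_G(B)$ is split in some round. Summing over the rounds proves the bound. □

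A *hierarchy* is a rooted binary tree whose leaves are the columns. We identify each node with the set of leaves below it. The *width* of the hierarchy is the largest value of $f$ on a node.

**Corollary 16.** *For a table with $N\ge2$ rows and $n\ge2$ columns, each of the following can be found with high probability in polynomial time.*

1. *A nonempty proper set $A$ that minimizes $f(A)/\min(|A|,n-|A|)$ within a factor $O(\log^2N\sqrt{\log n})$.*
2. *A $\frac14$-balanced set whose value of $f$ is at most $O(\log^2N\sqrt{\log n})$ times the least value on a $\frac13$-balanced set.*
3. *A hierarchy whose width is within a factor $O(\log^2N\log^{3/2}n)$ of the least possible.*

*Proof.* The first two parts follow from Theorem 8, the sparsest cut algorithm and Lemma 15.

For the third, let $c$ be the optimal width, and let $G$ be any set of at least two columns. In an optimal hierarchy, repeatedly descend to the child that contains more of $G$. This reaches a node $A$ for which $A\cap G$ is $\frac13$-balanced in $G$. Moreover,

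$$\mathsf{cut}_G(A\cap G)\le\mathsf{cut}(A)\le f(A)\le c.$$

We can therefore apply Lemma 15 recursively, obtaining a hierarchy of depth $O(\log n)$. If a node $B$ splits a feature, that feature meets both children of some ancestor of $B$. Hence $\mathsf{cut}(B)=O(\beta c\log n)$, and Theorem 8 bounds $f(B)$. □

### 5.1 Prior Work

**Representations.** Devanur et al. [8] showed that graph cuts approximate nonnegative symmetric submodular functions within $\Theta(n)$ in the worst case, using Gomory-Hu trees for the upper bound. Beideman, Chandrasekaran, Chekuri and Xu [2] asked the same question for hypergraph cuts. They obtained constant factors for special classes, and a lower bound of $\Omega(n^{1/3}/\log^2n)$ in general. Their paper is the closest earlier work to Theorem 8 that we know. The theorem shows that such lower bounds do not extend to the mutual information of a table of polynomial size.

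**Balanced cuts.** Svitkina and Fleischer [15] showed that, with polynomially many oracle calls, the best ratio for symmetric submodular sparsest cut and balanced cut is $\Theta(\sqrt{n/\log n})$. Corollary 16 avoids this barrier by using the rows of the table.

**Clusterings into $k$ parts.** Chandrasekaran and Wang [6] used principal partitions to improve the ratio for the total $\sum_iH(A_i)$ from 2 to $4/3$. This gives no ratio for the redundancy. For the redundancy, the analysis of greedy splitting [17, 13] gives $k-1$, and we know of no earlier bound that is sublinear in $k$.

For laws with exponentially many outcomes, minimizing redundancy includes hypergraph $k$-cut, with one parity constraint per hyperedge. Chekuri and Li [7] showed that approximating that problem well would also approximate densest subgraph well. Exact algorithms address small fixed $k$; see Liu, Shi and Xu [10] for $k=5$.

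**Information inequalities.** The difference $\sum_if(A_i)-R(\mathcal P)$ is the dual total correlation. In general it can be $k-1$ times the total correlation [1]. Theorem 12 bounds this ratio by $O(\log N)$ for tables.

**Techniques.** Principal partitions were applied to clustering by Nagano, Kawahara and Iwata [12], and to entropy functions by Chan et al. [4]. Foldings appear in the work of van den Berg and Gandolfi [16]. Detecting dependence by exchanging parts of two copies, as in Lemma 7, is also the idea behind the quantum product test [9]. The new step here is to take the principal partitions of every folding and average the resulting features.

## 6 Conclusions

On explicit tables, the MDL and feature-similarity criteria define the same clustering problems up to a factor $O(\log^2N)$, whatever constraints are placed on the clusters. Algorithms for hypergraph partitioning therefore carry over to mutual information with provable guarantees. When only the number of clusters is constrained, recursive bisection has worst-case ratio $\Theta(\log N)$.

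These guarantees are multiplicative, and they say the most when the best clusters are close to independent. Two questions remain open. One is whether the factor in Theorem 8 can be reduced to $O(\log N)$ for all tables. The other is whether a different polynomial-time algorithm achieves a constant ratio for $k$-clustering on tables.
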